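# The False Discovery Rate of Gaussian Mirrors under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian mirror of Xing, Zhao and Liu controls the false discovery rate (FDR) asymptotically when the least squares coefficients are weakly dependent. We ask what remains of this guarantee when the correlations are unrestricted. For standardized mirror statistics, $p$ variables and level $q\to0$, we show that the largest FDR over all designs and coefficient vectors is
$$q^{o(1)}\min\{1,\ q^{1/4}+q\log^*p\},$$
where $\log^*$ is the iterated logarithm. It tends to zero if and only if $q\log^*p\to0$, and to one if and only if $q\log^*p\to\infty$. Both terms come from the difference form of the mirror statistic. With the signed maximum, the FDR is $O(q\log(1/q))$ for every design and dimension.

## 1 Introduction

A basic task in linear regression is to report a set $\hat{\mathcal S}$ of variables, few of which belong to the null set $\mathcal S_0=\{j:\beta_j=0\}$. The usual measure of error is
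$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FDP}=\frac{|\hat{\mathcal S}\cap\mathcal S_0|}{|\hat{\mathcal S}|\vee1}.$$
The knockoff filter (Barber and Candès, 2015) estimates the number of false discoveries by counting large negative statistics. It is exactly valid because the signs of its null statistics are independent. The Gaussian mirror (GM) of Xing, Zhao and Liu (2019) uses the same count, but perturbs one variable at a time with independent Gaussian noise. Each null statistic is then symmetric, while their signs may be strongly dependent. The guarantees for GM, and for its extension by Dai et al. (2023), are therefore asymptotic and assume weak dependence. Ke, Liu and Ma (2020) analyzed its power.

Marginal symmetry alone gives no protection. Zhang (2026a) showed that, for equicorrelated Gaussian scores, the FDR of the mirror threshold converges to $1/2$ at every level, and that other Gaussian factor models bring it close to one. The finite-sample bounds in that paper and in Barber, Candès and Samworth (2020) require control of the conditional odds of the null signs. These results do not settle the case of GM, in which half of each statistic comes from noise that the design cannot correlate.

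For comparison, the procedure of Benjamini and Hochberg (1995), abbreviated BH, loses at most a factor of order $\log p$ under arbitrary dependence (Benjamini and Yekutieli, 2001). For Gaussian tests it can exceed its level (Dobriban, 2026), by a factor of order at least $\sqrt{\log(1/q)}$ (Lei, 2026). Its FDR nevertheless tends to zero with $q$, uniformly in the dimension and the correlations (Wei, 2026).

In this paper, we determine the worst-case FDR of the least squares GM up to a factor $q^{o(1)}$. Let $\log^*p$ be the number of times the logarithm must be applied to $p$ to obtain a number at most one. The worst case has two terms, $q^{1/4}$ and $q\log^*p$. The first is produced by one group of nearly collinear variables. The second is produced by a hierarchy of such groups, and it shows that GM lacks the uniformity that Wei proved for BH. The main work is to prove that no design does substantially worse than these two. To our knowledge, no FDR bound for GM that is uniform over all correlations was previously available.

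Section 2 recalls the procedure and reduces the problem to a ratio of two Gaussian sums. Section 3 develops the tools for bounding this ratio. Section 4 states the main theorems, and Section 5 discusses their limits. The Appendix contains all proofs.

**Notations:** We write $L=\log^*p$. The letters $c,C,C_0,C_1$ denote positive universal constants, and $c,C$ may change from line to line. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We use $2\bar\Phi(x)\le e^{-x^2/2}$ and $x\le\phi(x)/\bar\Phi(x)\le x+1$ for $x\ge0$. The latter gives
$$e^{-(x+1)z-z^2/2}\le\frac{\bar\Phi(x+z)}{\bar\Phi(x)}\le e^{-xz},\qquad x,z\ge0.\tag{1}$$
Let $\psi(t)=\mathbb E(|N(0,1)|-t)_+$, so that $\psi(t)\le2\bar\Phi(t)/t$. Finally, put
$$\omega(x)=x^{1/4}\exp\{(\log_+(1/x))^{4/5}\}.$$
Then $\omega(x)=x^{1/4+o(1)}$ as $x\to0$, and $\omega(\lambda x)\le\lambda^{1/4}\omega(x)$ for $\lambda\ge1$.

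## 2 The Gaussian Mirror for OLS

### 2.1 The procedure

Let $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p\ge2$ and $\epsilon\sim N(0,\sigma^2I_n)$. Our only further condition, in force throughout, is
$$d:=n-p\ge(\log p)^4.$$
The selected set is unchanged when $y$ is rescaled, so we take $\sigma=1$.

Let $P_{-j}$ be the projection onto the columns other than $x_j$, and let $v_j=(I-P_{-j})x_j$. Rescaling a column rescales its mirror statistic, so a convention is needed. We scale the columns so that $\|v_j\|=1$. This amounts to dividing each statistic by the standard error of its coefficient, in the spirit of Dai et al. (2023). The ordinary least squares (OLS) estimates are then $Z_j=v_j^\top y$. Their covariance $(X^\top X)^{-1}$ can be any nonsingular correlation matrix.

**Definition 1.** (Gaussian mirror) Draw independent $z_j\sim N(0,I_n)$ and put $c_j=1/\|(I-P_{-j})z_j\|$. Regress $y$ on $x_j+c_jz_j$, $x_j-c_jz_j$ and the other columns. Let $\eta_j$ and $\theta_j$ be the sum and the difference of the first two coefficients, and set
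$$M_j=|\eta_j|-|\theta_j|.$$
Select $\hat{\mathcal S}=\{j:M_j\ge\tau\}$, where $\tau$ is the smallest positive $t\in\{|M_1|,\dots,|M_p|\}$ such that
$$1+\#\{j:M_j\le-t\}\le q\,\#\{j:M_j\ge t\}.\tag{2}$$
If there is no such $t$, select nothing.

Xing, Zhao and Liu omit the "$1+$" in (2), which is due to Barber and Candès (2015). Without it, the rule makes a selection whenever the statistic of largest magnitude is positive, however small $q$ is. Our upper bounds hold for that version as well if the FDP is replaced by Barber and Candès's modified proportion $|\hat{\mathcal S}\cap\mathcal S_0|/(|\hat{\mathcal S}|+1/q)$. Theorem 2 below holds for both versions.

### 2.2 Reduction to two Gaussian sums

We may assume that $\mathcal S_0$ is nonempty. Let $V^\pm(t)=\#\{j\in\mathcal S_0:\pm M_j\ge t\}$. By (2),
$$\mathrm{FDP}\le qR^*,\qquad R^*=\sup_{t>0}\frac{V^+(t)}{1+V^-(t)}.\tag{3}$$
The modified proportion of the rule without the offset obeys the same inequality.

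**Lemma 1.** *There are i.i.d. $N(0,1)$ variables $W_1,\dots,W_p$, independent of $y$, such that with probability at least $1-C/p$,*
$$\max_j\big(|\eta_j-Z_j|+|\theta_j-W_j|\big)\le\kappa:=\frac C{\log p},\qquad\max_{j\in\mathcal S_0}|Z_j|\le2\sqrt{\log p}.$$

Thus $M_j$ is close to $|Z_j|-|W_j|$. Averaging the two counts over the $W_j$ suggests the following sums. For $J\subset\mathcal S_0$, let
$$A_J(t)=\sum_{j\in J}\min\{1,(|Z_j|-t)_+\},\qquad B_J(t)=\sum_{j\in J}\bar\Phi(|Z_j|+t).$$
We drop the subscript when $J=\mathcal S_0$, and put $R=\sup_{t\ge-1}A(t)/B(t)$.

**Lemma 2.** *There is a random variable $\xi\ge1$, independent of $R$ and with $\mathbb E\xi\le C$, such that for all $s>0$,*
$$P(R^*\ge s)\le P\{\xi(R\vee1)\ge s\}+C/s.$$

## 3 Comparing the Two Tails under Arbitrary Correlation

For null $j$ we have $Z_j=v_j^\top\epsilon$. This section uses nothing about the $v_j$ except that they are unit vectors.

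### 3.1 Low thresholds

Suppose first that all the $Z_j$ equal one normal variable $G$. For $t$ just below $|G|$, the ratio $A(t)/B(t)$ is roughly $1/\bar\Phi(2|G|)\approx e^{2G^2}$. This exceeds $s$ with probability about $s^{-1/4}$. The next lemma shows that this exponent is the worst possible at low thresholds.

**Lemma 3.** *Let $s\ge C$ and $a=\sqrt{2\log s}$. Then*
$$P\Big(\sup_{-1\le t\le a\log^2a}A(t)/B(t)\ge s\Big)\le\omega(1/s).$$

### 3.2 High thresholds

For large $t$, the two sums depend on different coordinates. The sum $A(t)$ is carried by those beyond $t$. By (1), $B(t)$ is typically carried by those within $1/t$ of zero. We must show that a Gaussian vector cannot have many very large coordinates unless it also has many very small ones.

The first ingredient is a maximal inequality for the upper tail. Put $F_\emptyset=0$ and
$$F_J=\sup_{t\ge0}\frac{\sum_{j\in J}(|Z_j|-t)_+}{|J|\,\psi(t)}.$$

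**Lemma 4.** *The event $\{F_J\le s\}$ is a closed symmetric convex set of values of $\epsilon$, and it has probability at least $1-1/s$.*

This is an inequality of Simes type. Bounds of this type for Gaussian vectors are studied by Wei (2026) and Zhang (2026b). We include a short proof and claim no novelty for it.

The next two lemmas produce small coordinates. Call a set of indices *$\gamma$-orthogonal* if $|v_i^\top v_j|\le\gamma$ for all distinct members, and *$\delta$-separated* if $\|v_i-v_j\|\ge\delta$ for all distinct members.

**Lemma 5.** *Let $k\ge1$ be an integer, let $b\ge1$ and $1\le\Lambda\le b^2$, and put*
$$\gamma=\frac{\Lambda^2}{72\,k(\Lambda+k)b^2}.\tag{4}$$
*If $J$ is $\gamma$-orthogonal and $|J|\ge e^{\Lambda+k+1}/\gamma$, then with probability at least $1-ke^{-b^2/2}$,*
$$B_J(t)\ge ce^{-\Lambda}|J|\psi(t)\quad\text{for all }2\le t\le e^k.$$

**Lemma 6.** *Let $k\ge1$ be an integer, $1\le b\le e^k$ and $0<\delta\le1$. If $J$ is $\delta$-separated and $|J|\ge\exp(C_1kb^2/\delta^2)$, then*
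$$P\Big(\min_{j\in J}|Z_j|>e^{-k}\Big)\le Cke^{-b^2/2}.$$

We now remove nearly orthogonal sets, and then separated sets at finer and finer scales, for as long as possible. Each removed set contributes to $B$. What remains at each scale is covered by few balls, which limits its contribution to $A$. This gives the central estimate.

**Lemma 7.** *Let $k\ge C_0$ be an integer, $b\ge k$ and $1\le\Lambda\le b^2/2$. Define $\gamma$ by (4), and suppose that $C_0b\sqrt k/\gamma\le T\le e^k$. Then there is a nonrandom $J_0\subset\mathcal S_0$ such that, with probability at least $1-Cke^{-b^2/2}$,*
$$\sup_{T\le t\le e^k}\frac{A(t)}{B(t)}\le1\vee Ce^{\Lambda}F_{J_0}.$$

With $\Lambda=1$, one application handles all thresholds from $T$ to $\exp(T^{1/10})$. Hence $\log^*p$ applications cover all thresholds that can occur.

## 4 Worst-Case Properties of Gaussian Mirrors

Combining these lemmas bounds the whole distribution of the FDP.

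**Theorem 1.** *For every design, every $\beta$, and all $q\in(0,1)$ and $u\in(0,1]$,*
$$P(\mathrm{FDP}\ge u)\le C\omega(q/u)+1-e^{-CqL/u}.\tag{5}$$
*In particular, $\mathrm{FDR}\le C\omega(q)+1-e^{-CqL}$ when $\beta=0$. For general $\beta$, if $x=CqL\le1$, then*
$$\mathrm{FDR}\le C\omega(q)+x\log(e/x).$$

Neither term can be dropped, even when $\beta=0$.

**Theorem 2.** *Let $\beta=0$ and $q\in(0,1)$.*

*(a) If $q\le c$ and $p\ge10/q$, there is a design for which*
$$P(|\hat{\mathcal S}|\ge p/4)\ge q^{1/4}e^{-C\sqrt{\log(1/q)}}.$$

*(b) If $L\ge C\vee q^{-1/2}$, there is a design for which*
$$P(|\hat{\mathcal S}|\ge\sqrt p)\ge1-e^{-cqL}.$$

*In both cases the columns can be taken centered and of equal length.*

The last sentence means that these lower bounds also hold under the normalization of Xing, Zhao and Liu. The designs consist of mutually orthogonal groups of columns, with the columns of each group summing nearly to zero, as for centered compositional covariates.

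The effect in (a) is visible at ordinary levels. Take one group and let $p\to\infty$, with all $Z_j$ tending to a common $G$. At $t=|G|-0.3$, the ratio of the negative to the positive count tends to $2\bar\Phi(2|G|-0.3)/\{1-2\bar\Phi(0.3)\}$. This is below $0.01$ when $|G|\ge1.7$, so the limiting FDR at level $0.01$ is at least $0.089$.

Let $\mathrm{FDR}^*$ be the supremum of the FDR over all designs and all $\beta$, for given $(n,p,q)$.

**Theorem 3.** *For fixed $q$, $\mathrm{FDR}^*\to1$ as $p\to\infty$. Along any sequence with $q\to0$ and $p\ge10/q$,*
$$\mathrm{FDR}^*=q^{o(1)}\min\{1,\ q^{1/4}+q\log^*p\}.$$
*Along such a sequence, $\mathrm{FDR}^*\to0$ if and only if $q\log^*p\to0$, and $\mathrm{FDR}^*\to1$ if and only if $q\log^*p\to\infty$.*

Xing, Zhao and Liu mention the signed maximum as an alternative statistic, and Ke, Liu and Ma (2020) showed that it is more powerful for orthogonal designs. It is also much less sensitive to dependence, because its negative tail does not rely on coefficients close to zero.

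**Theorem 4.** *Replace $M_j$ by $\operatorname{sign}(|\eta_j|-|\theta_j|)\max(|\eta_j|,|\theta_j|)$. Then $P(\mathrm{FDP}\ge u)\le Cq/u$ for every design, every $\beta$ and all $u\in(0,1]$. Hence $\mathrm{FDR}\le Cq\log(e/q)$, and $\mathrm{FDR}\le Cq$ when $\beta=0$.*

## 5 Discussion

The independent perturbations give GM a protection that general symmetric scores lack. Its worst-case FDR does depend on the dimension, but only through $\log^*p$, which is at most four for any real data set. The fourth root is the practically relevant loss, and Theorem 4 gives a reason beyond power to prefer the signed maximum.

Some questions remain open. We have not identified the factor $q^{o(1)}$ that multiplies $q^{1/4}$, and we do not know whether nonzero coefficients can produce the factor $\log(e/x)$ in Theorem 1. Our constants are not small enough to recalibrate the level in practice. The upper bounds concern standardized OLS statistics. They do not cover raw statistics with unequal standard errors, or the post-Lasso mirror.

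## 6 Appendix

### 6.1 Gaussian inequalities

We use four known facts about a standard Gaussian vector $\epsilon$. For the first two, see Ledoux and Talagrand (1991).

* *Concentration.* If $f$ is 1-Lipschitz, then $\operatorname{Var}f(\epsilon)\le1$ and $P\{f(\epsilon)-\mathbb Ef(\epsilon)>x\}\le e^{-x^2/2}$ for $x\ge0$.
* *Sudakov's inequality.* If $J$ is $\delta$-separated, then $\mathbb E\max_{j\in J}v_j^\top\epsilon\ge c\delta\sqrt{\log|J|}$.
* *Anderson's inequality* (Anderson, 1955). If $K$ is symmetric and convex and $v$ is a unit vector, then $P(\epsilon\in K\mid v^\top\epsilon=z)$ is even in $z$ and nonincreasing in $|z|$.
* *The Gaussian correlation inequality* (Royen, 2014). For closed symmetric convex sets $K_1,\dots,K_m$, we have $P(\epsilon\in\bigcap_iK_i)\ge\prod_iP(\epsilon\in K_i)$.

### 6.2 Proofs

**Proof of Lemma 1.** We may assume that $p$ is large. Let $r$ and $\tilde z_j$ be the residuals of $y$ and $z_j$ after regression on $X$. Put $\zeta_j=v_j^\top z_j$ and $W_j=z_j^\top r/\|r\|$. Given $y$, the $W_j$ are i.i.d. standard normal.

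The mirror pair contributes $\eta_jx_j+c_j\theta_jz_j$ to the fit, and $c_j^{-2}=\zeta_j^2+\|\tilde z_j\|^2$. The normal equations therefore give
$$\theta_j=W_j\frac{\|r\|(\zeta_j^2+\|\tilde z_j\|^2)^{1/2}}{\|\tilde z_j\|^2},\qquad\eta_j=Z_j-\zeta_jW_j\frac{\|r\|}{\|\tilde z_j\|^2}.$$
Let $\ell=\sqrt{\log p}$. With probability at least $1-C/p$, all $|W_j|$, all $|\zeta_j|$ and all null $|Z_j|$ are at most $2\ell$, while $\|r\|$ and all $\|\tilde z_j\|$ lie within $1+2\ell$ of $\sqrt d$. Both errors are then at most $C\ell^2/\sqrt d\le C/\log p$. ∎

**Proof of Lemma 2.** Since $R^*\le p$, we may assume $s\le p$. The exceptional event of Lemma 1 then has probability at most $C/s$. We may also assume that $s$, and hence $p$, is large.

On the event of Lemma 1, only $0<t\le3\sqrt{\log p}$ contributes to $R^*$. Moreover $V^+\le U^+$ and $V^-\ge U^-$, where
$$U^+(t)=\#\{j\in\mathcal S_0:|Z_j|-|W_j|\ge t-\kappa\},\qquad U^-(t)=\#\{j\in\mathcal S_0:|W_j|-|Z_j|\ge t+\kappa\}.$$
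Given $y$, these are sums of independent indicators. Their conditional means $\lambda^\pm(t)$ are continuous and nonincreasing. We have $\lambda^+(t)\le A(t-\kappa)$. On the above event and range of $t$, the bound on $\phi/\bar\Phi$ gives $\lambda^-(t)\ge cB(t-\kappa)$. Hence
$$R^*\le C\xi_1\xi_2(R\vee1),\qquad\xi_1=\sup_t\frac{U^+(t)}{1+\lambda^+(t)},\quad\xi_2=\sup_t\frac{1+\lambda^-(t)}{1+U^-(t)},$$
with the suprema over this range.

Split the range into intervals on which $2^i\le1+\lambda^\pm<2^{i+1}$, $i\ge0$, and apply Chernoff's bound at their endpoints. For $x\ge C$, the first ratio exceeds $x$ on the $i$th interval with conditional probability at most $e^{-cx2^i}$. The second can exceed $x$ there only if $2^{i+1}>x$ and $U^-$ is below half its mean at the right endpoint. This has conditional probability at most $e^{-c2^i}$.

Summing over $i$ shows that $\xi_1$ and $\xi_2$ have conditional tails at most $Ce^{-cx}$. Thus $\mathbb E(\xi_1^2\xi_2^2\mid y)\le C$. By Markov's inequality, the lemma holds with $P(\xi\ge x)=\min(1,C/x^2)$. ∎

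**Proof of Lemma 3.** Put $T=a\log^2a$. It suffices to bound the ratio of $\#\{j\in\mathcal S_0:|Z_j|\ge t\}$ to $B(t)$ for $0\le t\le T$, since its value at $0$ dominates $A(t)/B(t)$ for $t<0$. We first split the indices into few families that each behave like a one-factor model. The argument is an energy increment, as in weak regularity lemmas (Frieze and Kannan, 1999).

*Step 1: extracting a family.* Given a nonempty $J$, choose a nonempty $\mathcal G\subset J$ maximizing $\|\bar v\|^2+a^{-1}\log|\mathcal G|$, where $\bar v$ is the mean of the $v_j$ over $\mathcal G$. Comparison with $J$ gives $|\mathcal G|\ge e^{-a}|J|$. If $\mathcal G$ is split into two parts with proportions $\pi_\pm$ and means $\bar v_\pm$, maximality gives
$$\sum_\pm\pi_\pm\|\bar v_\pm-\bar v\|^2=\sum_\pm\pi_\pm\big(\|\bar v_\pm\|^2-\|\bar v\|^2\big)\le\frac1a\sum_\pm\pi_\pm\log\frac1{\pi_\pm}\le\frac1a.$$
Splitting according to the sign of $(v_j-\bar v)^\top x$, we obtain, for every $x$,
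$$N(x):=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}|(v_j-\bar v)^\top x|\le a^{-1/2}\|x\|.\tag{6}$$
Write $\bar v=\rho e_0$ with $\rho\ge0$ and $\|e_0\|=1$, and let $\rho_j=v_j^\top e_0$. By (6) at $x=e_0$, the family
$$\mathcal F=\{j\in\mathcal G:|\rho_j-\rho|\le2a^{-1/2}\}$$
contains at least half of $\mathcal G$.

Starting from $J=\mathcal S_0$, remove such a family $\lceil8T^2e^a\rceil$ times, or until nothing is left. At most $e^{-4T^2}|\mathcal S_0|$ indices remain. Except with probability $2/s$, at least half of all nulls have $|Z_j|\le a$. In that case $B(t)\ge|\mathcal S_0|\bar\Phi(2T)/2\ge e^{-4T^2}|\mathcal S_0|$, so the remaining indices add at most one to the ratio.

*Step 2: the ratio within a family.* Let $G=e_0^\top\epsilon$. The seminorm $N$ is $a^{-1/2}$-Lipschitz and $\mathbb EN(\epsilon)\le1$. Except with probability $2/s$, we therefore have $|G|\le a$ and $N(\epsilon)\le2\sqrt a$. Then at least half of $\mathcal F$ satisfies $|Z_j-\rho G|\le8\sqrt a$. With $w=t+\rho|G|\le2T$, it follows that
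$$B_{\mathcal F}(t)\ge\tfrac12|\mathcal F|\,\bar\Phi(w+8\sqrt a)\ge|\mathcal F|\exp(-w^2/2-CT\sqrt a).$$

Write $Z_j=\rho_jG+(1-\rho_j^2)^{1/2}g_j$, where each $g_j$ is standard normal and the vector $(g_j)$ is independent of $G$. If $j\in\mathcal F$ and $|Z_j|\ge t$, the Cauchy–Schwarz inequality gives
$$w\le2|\rho_jG|+(1-\rho_j^2)^{1/2}|g_j|+2\sqrt a\le(4G^2+g_j^2)^{1/2}+2\sqrt a.$$
Since also $w\le2T$, we get $w^2\le4G^2+\min(g_j^2,4T^2)+CT\sqrt a$. Thus, for all $t\in[0,T]$ simultaneously,
$$\frac{\#\{j\in\mathcal F:|Z_j|\ge t\}}{B_{\mathcal F}(t)}\le e^{CT\sqrt a}\,e^{2G^2}Y,\qquad Y=\frac1{|\mathcal F|}\sum_{j\in\mathcal F}e^{\min(g_j^2,4T^2)/2}.$$
Here $Y$ is independent of $G$ and $\mathbb EY\le2T$. Also $P(e^{2G^2}\ge x)\le x^{-1/4}$ for all $x>0$. Conditioning on $Y$ and using Jensen's inequality, the right side reaches $s/2$ with probability at most $s^{-1/4}e^{CT\sqrt a}$.

*Step 3: combining the families.* A ratio of sums is at most the largest ratio of corresponding terms. A union bound over the families gives total probability at most $s^{-1/4}\exp(Ca^{3/2}\log^2a)$. This is at most $\omega(1/s)$ for large $s$. ∎

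**Proof of Lemma 4.** Let $f_t(z)=(|z|-t)_+/\psi(t)$ and $F(t)=|J|^{-1}\sum_{j\in J}f_t(Z_j)$. Each $F(t)$ is a continuous even convex function of $\epsilon$ with mean one, which gives the first assertion.

Fix $0\le t_1<\dots<t_m$ and let $K_i=\{\max_{l\le i}F(t_l)\le s\}$. The function $f_{t_{i+1}}-f_{t_i}$ has normal mean zero. It is nonpositive for $|z|$ below some point and nonnegative above that point. By Anderson's inequality, $P(K_i\mid Z_j=z)$ is nonincreasing in $|z|$. Hence
$$\mathbb E\big[\{F(t_{i+1})-F(t_i)\}\mathbf 1_{K_i}\big]\le0.$$
The stopped value $F(t_1)+\sum_{i<m}\{F(t_{i+1})-F(t_i)\}\mathbf 1_{K_i}$ is nonnegative, has mean at most one, and exceeds $s$ outside $K_m$. So $P(K_m^c)\le1/s$. Let the grid increase to a dense subset of $[0,\infty)$. ∎

**Proof of Lemma 5.** We follow a kernel density estimate along a Brownian path, as Comets and Neveu (1995) do for partition functions. Fix $h\in\{e^{-1},\dots,e^{-k}\}$ and write $\epsilon=\mathcal B_1$ for a standard Brownian motion $\mathcal B$. For $0\le u\le1$, put
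$$s_u^2=1+h^2-u,\qquad\chi_j=\frac{v_j^\top\mathcal B_u}{s_u},\qquad D_u=\frac{s_0}{|J|s_u}\sum_{j\in J}e^{-\chi_j^2/2},\qquad\pi_j=\frac{e^{-\chi_j^2/2}}{\sum_{l\in J}e^{-\chi_l^2/2}}.$$
Then $D$ is a positive martingale with $D_0=1$. By Itô's formula, $\log D=\mathcal M-\langle\mathcal M\rangle/2$, where $d\mathcal M=-s_u^{-1}\sum_j\pi_j\chi_jv_j^\top d\mathcal B_u$.

Stop when $D$ reaches $e^{-\Lambda}$. Until then, $\sum_je^{-\chi_j^2/2}\ge|J|e^{-\Lambda-k-1}$, so $\max_j\pi_j\le\gamma$. Since the entropy of $\pi$ is at most $\log|J|$, we also have $\sum_j\pi_j\chi_j^2\le2(\Lambda+k+1)$. By $\gamma$-orthogonality,
$$\Big\|\sum_j\pi_j\chi_jv_j\Big\|^2\le\sum_j\pi_j^2\chi_j^2+\gamma\Big(\sum_j\pi_j|\chi_j|\Big)^2\le4\gamma(\Lambda+k+1).$$
As $\int_0^1s_u^{-2}du\le2k+1$, the stopped quadratic variation is at most
$$Q=18\gamma k(\Lambda+k)=\Lambda^2/(4b^2)\le\Lambda.$$
Stopping requires $\mathcal M\le-\Lambda/2$, and so has probability at most $e^{-\Lambda^2/(8Q)}=e^{-b^2/2}$.

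With the stated probability, therefore, $\sum_je^{-Z_j^2/(2h^2)}\ge|J|he^{-\Lambda}/\sqrt2$ for all $k$ values of $h$. Given $t\in[2,e^k]$, choose $h$ with $1/(et)\le h\le1/t$. By (1), $\bar\Phi(|z|+t)\ge c\bar\Phi(t)e^{-z^2/(2h^2)}$. Sum over $j$ and use $\psi(t)\le2\bar\Phi(t)/t$. ∎

**Proof of Lemma 6.** Let $m=\lceil\exp(Cb^2/\delta^2)\rceil$ with $C$ large. We first show that, for any $m$ indices of $J$ and any constants $|o_j|\le4b$,
$$P\Big(\min_j|o_j+Z_j|>2b\Big)\le2e^{-b^2/2}.\tag{7}$$
By symmetry, we may assume that at least half of the $o_j$ are nonpositive. List those indices, and let $H_i$ be the maximum of $o_j+Z_j$ over the first $i$ of them. Then $\mathbb EH_1\le0$, while the last mean is nonnegative by Sudakov's inequality.

Take the first $i$ with $\mathbb EH_i\ge0$. If $i=1$, this mean is zero. Otherwise
$$\mathbb EH_i\le\mathbb E(H_{i-1}-\mathbb EH_{i-1})_++\mathbb E\,N(0,1)_+\le1.$$
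By concentration, $|H_i|\le1+b\le2b$ except with probability $2e^{-b^2/2}$. Since $H_i$ is one of the numbers $o_j+Z_j$, this proves (7).

Now let $K=3k+3$, and write
$$\epsilon=\sqrt3\sum_{i=1}^K2^{-i}g_i+2^{-K}g_{K+1}$$
with independent standard Gaussian vectors $g_i$. Define $Y_j^{(0)}=0$ and $Y_j^{(i)}=2Y_j^{(i-1)}+v_j^\top g_i$. Then $Z_j=2^{-K}(\sqrt3\,Y_j^{(K)}+v_j^\top g_{K+1})$. For $C_1$ large, $|J|\ge(2m)^K$.

Suppose that, after observing $g_1,\dots,g_i$, we hold $(2m)^{K-i}$ indices with $|Y_j^{(i)}|\le2b$. Divide them into groups of size $m$, and apply (7) conditionally to each group, with $o_j=2Y_j^{(i)}$ and the fresh vector $g_{i+1}$. By Markov's inequality, at least half of the groups succeed, except with probability $4e^{-b^2/2}$. We can then keep $(2m)^{K-i-1}$ indices with $|Y_j^{(i+1)}|\le2b$.

After $K$ steps one index $j$ remains. Except with a further probability $e^{-b^2/2}$, it satisfies $|v_j^\top g_{K+1}|\le b$. Then $|Z_j|\le5b\,2^{-K}\le e^{-k}$. ∎

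**Proof of Lemma 7.** The hypotheses give $k\le1/\gamma\le e^k$, $b\le e^k$ and $T\ge C_0bk^{3/2}$. Put $H=C_1kb^2$. We take $C_0$ large in terms of $C_1$, so that $H/(\gamma T)^2$ is as small as needed.

*Step 1: nearly orthogonal sets.* Remove disjoint $\gamma$-orthogonal sets of size $\lceil e^{b^2}\rceil$ from $\mathcal S_0$ for as long as possible. Let $J_0$ be their union and $J_1$ the remainder. Lemma 5 applies to each removed set, because $b^2\ge\Lambda+2k+1$. By Markov's inequality, its conclusion holds for at least half of these sets, except with probability $2ke^{-b^2/2}$. Then
$$A_{J_0}(t)\le|J_0|\psi(t)F_{J_0}\le Ce^\Lambda F_{J_0}B_{J_0}(t),\qquad T\le t\le e^k.$$
It remains to prove that $A_{J_1}\le B_{J_1}$ on $[T,e^k]$ with the required probability.

Let $\mathcal C$ be a maximal $\gamma$-orthogonal subset of $J_1$. It has at most $e^{b^2}$ members, and every $j\in J_1$ satisfies $|v_j^\top v_l|>\gamma$ for some $l\in\mathcal C$.

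*Step 2: separated sets.* For $i=3,\dots,k$ in turn, put $\delta_i=2^{-i}$ and $N_i=\lceil e^{H/\delta_i^2}\rceil$. From what is left of $J_1$, remove disjoint $\delta_i$-separated sets of size $N_i$ for as long as possible, and let $D_i$ be their union. What is left after stage $i$ has a $\delta_i$-net $\mathcal C_i$ with at most $e^{H/\delta_i^2}$ members. Let $D_{k+1}$ be the final remainder.

Let $\mathcal E$ be the event on which the following hold:

* $|Z_l|\le2b$ for all $l\in\mathcal C$;
* $|Z_l|\le12\sqrt H$ for all $l\in\mathcal C_3$;
* $|Z_l-Z_{l'}|\le12\sqrt H$ whenever $4\le i\le k$, $l\in\mathcal C_i$, $l'\in\mathcal C_{i-1}$ and $\|v_l-v_{l'}\|\le3\delta_i$.

A union bound gives $P(\mathcal E^c)\le Ce^{-b^2}$.

*Step 3: large coordinates are rare.* Put $U_j=\mathbf 1(|Z_j|\ge T)/\bar\Phi(|Z_j|)$. For any $D$ and all $t\ge T$,
$$A_D(t)\le\bar\Phi(t)\sum_{j\in D}U_j.\tag{8}$$

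Let $j\in D_3$, and take $l\in\mathcal C$ with $|v_j^\top v_l|>\gamma$. For $|z|\ge T$ we have $\gamma|z|\ge4b$, so $P(|Z_l|\le2b\mid Z_j=z)\le e^{-\gamma^2z^2/8}$. Therefore
$$\mathbb E[U_j\mathbf 1_{\mathcal E}]\le4\int_T^\infty ze^{-\gamma^2z^2/8}dz=16\gamma^{-2}e^{-\gamma^2T^2/8}\le e^{-b^2}/N_3.\tag{9}$$

Next let $j\in D_{i+1}$ with $3\le i\le k$. This index survived stages $3,\dots,i$, so it has a neighbor in each of the nets $\mathcal C_3,\dots,\mathcal C_i$. Let $l$ be its neighbor in $\mathcal C_i$. Adding the increments along this chain gives $|Z_l|\le12k\sqrt H\le T/2$ on $\mathcal E$.

The variable $Y=Z_j-Z_l$ has standard deviation at most $\delta_i\le1/8$. On $\mathcal E\cap\{|Z_j|\ge T\}$ we have $|Y|\ge|Z_j|/2$, and so $U_j\le e^{Z_j^2}\le e^{4Y^2}$. With $g\sim N(0,1)$,
$$\mathbb E[U_j\mathbf 1_{\mathcal E}]\le\mathbb E\big[e^{g^2/16}\mathbf 1\{|g|\ge T/(2\delta_i)\}\big]\le2e^{-T^2/(16\delta_i^2)}.\tag{10}$$
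For $i<k$, the right side is at most $e^{-b^2}/N_{i+1}$.

*Step 4: small coordinates are plentiful.* Let $D=D_3\cup\dots\cup D_k$, and let $m$ be the number of separated sets that make up $D$. By Lemma 6 and Markov's inequality, at least $m/2$ of them contain an index with $|Z_j|\le e^{-k}$, except with probability $Cke^{-b^2/2}$. Then (1) gives $B_D(t)\ge cm\bar\Phi(t)$ on $[T,e^k]$.

By (9) and (10), $\mathbb E[\mathbf 1_{\mathcal E}\sum_{j\in D}U_j]\le me^{-b^2}$. Markov's inequality and (8) now give $A_D\le B_D$ on $[T,e^k]$, except with a further probability $Ce^{-b^2}$.

Finally, except with probability $2e^{-b^2/2}$, at least half of $D_{k+1}$ has $|Z_j|\le b$. Then (1) gives
$$B_{D_{k+1}}(t)\ge\tfrac12|D_{k+1}|\bar\Phi(t)\exp(-3be^k),\qquad T\le t\le e^k.$$
By (8) and (10), the further probability that $\mathcal E$ holds and $A_{D_{k+1}}$ exceeds this bound somewhere on the range is at most $4\exp(3be^k-4^kT^2/16)\le e^{-b^2}$. ∎

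**Proof of Theorem 1.** We claim that, for all $s>0$,
$$P(R\vee1\ge s)\le C\omega(1/s)+1-e^{-CL/s}.\tag{11}$$
We may assume that $s$ is large. Put
$$a=\sqrt{2\log s},\qquad k_0=\lceil10\log a\rceil,\qquad k_i=\lceil e^{k_{i-1}/10}\rceil\quad(1\le i\le L).$$
We divide the thresholds into four ranges.

(i) The range $t\le a\log^2a$ contributes probability at most $\omega(1/s)$, by Lemma 3.

(ii) On $[a\log^2a,e^{k_0}]$, apply Lemma 7 with $k=k_0$, $b=a$ and $\Lambda=a^2/4$. Its hypotheses hold because $\gamma\ge1/(576k_0)$. Since $e^\Lambda=\sqrt s$, Lemma 4 shows that this range contributes at most $Ck_0/s+Cs^{-1/2}$.

(iii) On $[e^{k_{i-1}},e^{k_i}]$, apply Lemma 7 with $k=b=k_i$ and $\Lambda=1$. Its hypotheses hold because $\gamma\ge1/(144k_i^4)$ and $e^{k_{i-1}}\ge(k_i-1)^{10}$. The $k_i$ are increasing integers with $k_1\ge a$, so the exceptional probabilities sum to at most $Ca/s$. Let $J^{(1)},\dots,J^{(L)}$ be the resulting sets. Outside the exceptional events, $A/B<s$ on all these intervals provided that every $F_{J^{(i)}}\le cs$. By Lemma 4 and the Gaussian correlation inequality, this last event has probability at least $(1-1/(cs))^L\ge e^{-CL/s}$.

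(iv) The numbers $x_i=k_i/20$ satisfy $x_0\ge1$ and $x_i\ge e^{x_{i-1}}$, so $x_L\ge p$. Hence $e^{k_L}\ge\sqrt{2\log p}+a$. Except with probability $1/s$, $A(t)$ vanishes for $t\ge e^{k_L}$.

This proves (11). Apply it at $s/\xi$ in Lemma 2. Using $\omega(\xi/s)\le\xi^{1/4}\omega(1/s)$ and Jensen's inequality, we obtain the same bound for $P(R^*\ge s)$, with a larger $C$. Now (3) gives (5).

When $\beta=0$, the FDP is $0$ or $1$, and we take $u=1$. In general we integrate over $u$, using
$$\int_0^1\omega(q/u)\,du\le\tfrac43\omega(q),\qquad\int_0^1\min(1,x/u)\,du=x\log(e/x).\qquad∎$$

**Proof of Theorem 2.** Given a partition of the indices into blocks of size at least two, let $(X^\top X)^{-1}$ be block diagonal, with constant correlation within each block. As that correlation tends to one, the common length of the columns in the block tends continuously to infinity. We can therefore choose the correlations arbitrarily close to one while making all column lengths equal. Since $n>p$, the columns can also be taken orthogonal to the constant vector.

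Let $G_j$ be the OLS estimate of the first member of the block containing $j$. Distinct blocks have independent standard normal values of $G$. If the correlations are close enough to one, Lemma 1 gives, except with probability $C/p$,
$$\big|M_j-(|G_j|-|W_j|)\big|\le2\kappa\quad\text{for all }j.\tag{12}$$
If any real $t>0$ satisfies (2), then every $j$ with $M_j\ge t$ is selected. So it suffices to exhibit such a $t$.

*(a)* Use one block. Since $p\ge10/q$ is large, $2\kappa\le1/2$. Let $x=\sqrt{2\log(40/q)}$. With probability at least $1/2$, at least $p/4$ indices have $|W_j|\le1/2$ and at most $qp/10$ have $|W_j|\ge x$.

Suppose also that $|G|\ge x/2+3/4$, and put $t=|G|-1$. Under (12), every index of the first kind has $M_j\ge t$, and only indices of the second kind can have $M_j\le-t$. So (2) holds. These events occur together with probability at least $\bar\Phi(x/2+3/4)-C/p$, which gives the claim.

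*(b) The design.* Throughout, $L$ is large and $q\ge L^{-2}$. Let $m=\lfloor L/2\rfloor$, $t_1=e^L$ and $t_{i+1}=\exp(4t_i^2)$. Since $9t_{i+1}^2\le\exp(9t_i^2)$, we have $\log^*(9t_m^2)\le L-2$. Hence $9t_m^2\le\log p$, and in particular $2\kappa\le1/(2t_m)$.

For $1\le i\le m$, level $i$ consists of $K_i$ blocks of size $n_i$, where
$$K_i=\lceil c_0q/\bar\Phi(t_i)\rceil,\qquad n_i=\lfloor2^{-i-1}p/K_i\rfloor,$$
and $c_0$ is a small universal constant. The remaining indices form a single block at level $0$. We have
$$K_i\bar\Phi(t_i)\le2c_0q,\qquad K_i\le e^{t_i^2}\le p^{1/9},\qquad p\le2^{i+2}K_in_i,\qquad qn_i/t_i^2\ge p^{2/3}.$$

*Positive counts.* By (1) and independence, with probability at least $1-e^{-cc_0qm}$ some block at some level $i\ge1$ has $|G|\ge t_i+1/t_i$. Take the first such block. Except with conditional probability $Cp^{-2/3}$, at least $n_i/(4t_i)$ of its members have $|W_j|\le1/(2t_i)$. Under (12), they all have $M_j\ge t_i$.

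*Negative counts.* Let $\mathcal E$ be the event that, for every $i\ge1$, all blocks below level $i$ have $|G|\ge t_i^{-1/2}$. With $K_0=1$,
$$P(\mathcal E^c)\le\sum_it_i^{-1/2}\sum_{l<i}K_l\le2e^{-L/2}.$$
Let $N_i$ count the indices with $|W_j|\ge|G_j|+t_i-2\kappa$, omitting blocks below level $i$ that have $|G|<t_i^{-1/2}$. On $\mathcal E$ and under (12), $\#\{j:M_j\le-t_i\}\le N_i$. Given the values of $G$, index $j$ is counted with probability at most $C\bar\Phi(t_i)e^{-t_i|G_j|/2}$, by (1).

Put $\mu_i=qn_i/(12t_i)$. Levels $i$ and above contain at most $4K_in_i$ indices, so they contribute at most $Cc_0qn_i/t_i$ to $\mathbb EN_i$. The conditional mean from all lower levels is at most
$$Cp\,\bar\Phi(t_i)e^{-\sqrt{t_i}/2}\le C2^iqn_ie^{-\sqrt{t_i}/2}\le\mu_i/t_i.$$
Thus $\mathbb EN_i\le\mu_i$ if $c_0$ is small.

A block at level $i$ or above has conditional mean at most $Cn_i\bar\Phi(t_i)\le\mu_i/t_i$. So the contribution $N$ of any one block satisfies $\mathbb EN^2\le(1+\mu_i/t_i)\mathbb EN$. The blocks are independent, whence $\operatorname{Var}N_i\le2\mu_i^2/t_i$. By Chebyshev's inequality, $N_i\le2\mu_i$ for every $i$, except with probability $\sum_i2/t_i\le4e^{-L}$.

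*Conclusion.* On all these events, at the level of the chosen block,
$$1+N_i\le3\mu_i=qn_i/(4t_i).$$
So $t_i$ satisfies (2), and at least $n_i/(4t_i)\ge\sqrt p$ variables are selected. For a small $c\le1/8$, the probability of this is at least $1-e^{-2cqL}-Ce^{-L/2}$. For large $L$,
$$e^{-cqL}-e^{-2cqL}\ge cqL\,e^{-L/4}\ge cL^{-1}e^{-L/4}\ge Ce^{-L/2},$$
which proves (b). ∎

**Proof of Theorem 3.** The assertion for fixed $q$ follows from Theorem 2(b). Now let $q\to0$.

Theorem 1 gives the upper bound in the displayed formula, because $\log(e/x)=O(\log(1/q))$. Theorem 2(a) gives the lower bound $q^{1/4+o(1)}$. If $L<q^{-1/2}$, then $qL\le q^{1/4}$ and nothing more is needed. Otherwise Theorem 2(b) gives the lower bound $1-e^{-cqL}$, which is of order $\min(1,qL)$.

The same bounds show that $\mathrm{FDR}^*\to0$ exactly when $qL\to0$, and that $qL\to\infty$ implies $\mathrm{FDR}^*\to1$. If $qL$ stays bounded along a subsequence, (5) with $u=1/2$ keeps $P(\mathrm{FDP}<1/2)$ bounded away from zero, uniformly over designs and $\beta$. Along that subsequence $\mathrm{FDR}^*$ stays away from one. ∎

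**Proof of Theorem 4.** Define $V^\pm$ and $R^*$ using the signed maximum. As in the proof of Lemma 2, work on the event of Lemma 1, with $p$ large and $t\le3\sqrt{\log p}$.

Let $w$ be the larger of $t$ and a median of the null $|Z_j|$. Then
$$V^+(t)\le2\,\#\{j\in\mathcal S_0:|Z_j|\ge w-\kappa\}.$$
For $x\ge2$ we have $\mathbf 1(|z|\ge x)\le x(|z|-x+1/x)_+$ and $x\psi(x-1/x)\le C\bar\Phi(x)$. Using the trivial bound when $w-\kappa<2$, we obtain
$$V^+(t)\le C|\mathcal S_0|\bar\Phi(w)(F_{\mathcal S_0}\vee1).$$

On the other side, $V^-(t)$ is at least the number of nulls with $|W_j|>\max(t,|Z_j|)+\kappa$. Given $y$, this is a sum of independent indicators, nonincreasing in $t$, whose mean is continuous in $t$ and at least $c|\mathcal S_0|\bar\Phi(w)$. Defining $\xi_2$ from this count as in Lemma 2, we get $R^*\le C\xi_2(F_{\mathcal S_0}\vee1)$, with $\mathbb E(\xi_2^2\mid y)\le C$.

Thus Lemma 2 holds with $F_{\mathcal S_0}$ in place of $R$, and Lemma 4 gives $P(R^*\ge s)\le C/s$. Apply (3), and then take $u=1$ or integrate over $u$. ∎
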